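# A Sharp Consistency Threshold for Gamma-Matched Inference on Point Processes with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kom Samo and Roberts (2015) scale Gaussian process inference on Poisson processes to large data sets by conditioning on $k$ inducing points and giving the integrated intensity a Gamma law with the correct conditional mean and variance. We ask when the resulting posterior learns the intensity. For a fixed smooth kernel, the answer is governed by $n\eta$, where $n$ is the data size and $\eta$ is the largest conditional variance on the domain. The critical value is exactly 1. Below it we give a necessary and sufficient condition for consistency. Above it the posterior explodes, overestimating the intensity by a factor exponential in $n$ when $\eta\to0$. Under the original prior on the length scale, explosion occurs for every placement of up to $n/(\log n)^5$ inducing points, and even when every data point is an inducing point.

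## 1. INTRODUCTION

The obstacle to Bayesian inference on a log-Gaussian Cox process is the integral of the intensity in its likelihood. Kom Samo and Roberts (2015) treat this integral as one more random variable and give it a moment-matched Gamma law. It can then be integrated out, and the posterior density costs $\mathcal O(nk^2)$ to evaluate. They observe that their algorithm selects a number of inducing points that does not grow with $n$. The model was built for large samples, so it is natural to ask what its posterior does as $n\to\infty$. We show that it undergoes a phase transition, and we locate the transition with its sharp constant, for arbitrary data-dependent inducing points and in every dimension. We deduce how many inducing points a fixed kernel needs. We then show that a prior on the length scale lets the posterior move itself to the wrong side of the transition.

## 2. RELATED WORK

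With the exact likelihood, Gaussian process priors are well understood. Tokdar and Ghosh (2007) proved consistency for density estimation, and van der Vaart and van Zanten (2008, 2009) obtained contraction rates, including adaptive ones under a random length scale. Kirichenko and van Zanten (2015) did the same for the sigmoidal Cox process of Adams et al. (2009). Tokdar (2007) replaced the process by its kriging interpolant, and Simpson et al. (2016) proved convergence of discretised Cox posteriors for fixed data. Tang and Palacios (2024) also treat the integral as a random variable, under a truncated Gaussian prior. For variational inducing point methods in regression, Burt et al. (2020) controlled the approximation error by the trace of the residual covariance. Nieman et al. (2022) obtained minimax rates with order $n^{d/(2\nu+d)}$ inducing variables at smoothness $\nu$. Hensman et al. (2015) applied the variational construction to Cox processes. The closest negative findings concern conditional independence assumptions. Bauer et al. (2016) documented pathologies of the FITC approximation, and Gonçalves et al. (2026) proved that nearest-neighbour processes have highly irregular paths. None of these results covers the Gamma-matched posterior, and we know of no earlier large-sample analysis of it. Our consistency proof uses the sieves of van der Vaart and van Zanten (2008). The threshold and the mechanism of explosion are, to our knowledge, new.

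## 3. MODEL

### 3.1 Setup

Let $\mathcal S=[0,1]^d$. Given their number, the points of a Poisson process are independent. We therefore take the data $\mathcal D=\{s_1,\dots,s_n\}$ to be i.i.d. from a continuous, strictly positive density $p_0$, and the target intensity is $np_0$. We write $P_nh=n^{-1}\sum_ih(s_i)$ and $P_0h=\int hp_0$. "With high probability" (w.h.p.) means with probability tending to one.

The kernel $K$ is stationary and non-negative, with variance $\sigma^2$. Its spectral density is positive and has a finite fourth moment. This covers Matérn kernels with $\nu>2$ and the squared exponential kernel
$$K(x,y)=\sigma^2\exp(-|x-y|^2/2l^2).$$
Let $(H,\|\cdot\|)$ be the reproducing kernel Hilbert space on $\mathcal S$, and put $K_x=K(\cdot,x)$. The spectral assumptions imply that $H$ embeds continuously and densely in $C^2(\mathcal S)$. They also imply that the centred Gaussian process $f$ with covariance $K$ has continuous paths.

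A ***design*** is a set $\mathcal D'\subset\mathcal S$ of $k\ge1$ inducing points. It may depend on the data and on external randomness. Let $Q$ be the orthogonal projection of $H$ onto $V=\operatorname{span}\{K_z:z\in\mathcal D'\}$, and put
$$R_x=(I-Q)K_x,\qquad\gamma(x,y)=\langle R_x,R_y\rangle,\qquad\eta=\max_{x\in\mathcal S}\gamma(x,x).$$
Thus $\gamma$ is the covariance of $f$ given its values on $\mathcal D'$. The conditional mean $g$ is a standard Gaussian vector in $V$. We write $\mathbb P$ for prior probabilities.

### 3.2 The posterior

Kom Samo and Roberts give the log-intensity the prior mean $\log n$. Given $g$, the expected intensity is then $n\lambda_g$, where
$$\lambda_g(x)=e^{g(x)+\gamma(x,x)/2},\qquad M=\int\lambda_g,\qquad p_g=\lambda_g/M.$$
The integrated intensity has conditional mean $nM$ and squared coefficient of variation
$$v=\iint\big(e^{\gamma(x,y)}-1\big)p_g(x)p_g(y)\,dx\,dy.$$
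The matched Gamma law has shape $1/v$ and scale $nMv$. Their marginal posterior, which we denote by $\Pi$, is therefore the prior reweighted by
$$L=e^{-\Phi}\prod_{i=1}^n\lambda_g(s_i),\qquad\Phi=\frac{\log(1+nMv)}{v}.\tag{1}$$
The penalty $\Phi$ increases with $M$ and decreases with $v$. The integral $\mathcal Z$ of $L$ against the prior, including any prior on the hyper-parameters, is the ***evidence***.

The posterior is ***consistent*** if $\Pi(\|\lambda_g-p_0\|_1>\epsilon)\to0$ in probability for every $\epsilon>0$. It ***explodes at rate*** $t_n\to\infty$ if
$$\Pi\big(\log M\ge t_n\ \text{ and }\ P_ng\ge t_n\big)\to1\quad\text{in probability}.$$
The first inequality says that the total intensity is too large by a factor $e^{t_n}$. The second concerns the log-intensities at the data, which are what the method reports.

### 3.3 Intuition

Raise $g$ by a large constant $t$. The product in (1) gains $e^{nt}$, while $e^{-\Phi}$ loses only about $e^{-t/v}$. The likelihood is thus unbounded when $nv>1$.

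Moreover, $v$ depends on $g$. If $g$ is tall, a slight bend concentrates $p_g$ near any chosen point $x$, and then $v\approx\gamma(x,x)$. So the worst point of the domain decides, and the transition should occur at $n\eta=1$.

## 4. INFERENCE

**Fixed hyper-parameters**

Define
$$\rho_n=n\eta,\qquad b_n=n\iint\gamma(x,y)p_0(x)p_0(y)\,dx\,dy\ \le\ \rho_n.$$

**Theorem 1.** *Fix the kernel and take any sequence of designs.*

*(a) Suppose that $\rho_n\le\rho<1$ w.h.p. Then $\Pi(1/C\le M\le C)\to1$ in probability for some $C$. The posterior is consistent if and only if $b_n\to0$ in probability.*

*(b) Suppose that $\rho_n\ge\rho>1$ w.h.p. Then the posterior explodes at rate $c\log n$ for some $c>0$. If also $\eta\to0$ in probability, it explodes at rate $cn$.*

Part (b) makes the intuition above precise. For (a), maximising (1) over $M$ leaves a bonus $n\psi(nv)$, where $\psi(u)=\sum_{j\ge1}u^j/(j(j+1))$. The posterior could collect this bonus by distorting $p_g$. We show that when $b_n\to0$, the resulting loss of fit exceeds the bonus all the way up to the threshold. *(See Appendices C and D for the proof.)*

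**Random hyper-parameters**

Now let $K$ be squared exponential, with $\sigma$ and $l$ independent under the prior. Assume that $\sigma$ is positive and bounded, and that on some interval $(0,l_0]$ the law of $l$ has a density at least $\exp(-Cl^{-d})$. This includes the scaled sigmoid Gaussian priors of Kom Samo and Roberts. It also includes a Gamma prior on $l^{-d}$, for which the exact posterior in density estimation is rate-adaptive (van der Vaart and van Zanten, 2009).

Call the designs ***spread*** if, w.h.p., the points of $\mathcal S$ within distance $k^{-1/d}$ of $\mathcal D'$ have volume bounded away from zero. Regular grids are spread, and so is $\mathcal D'=\mathcal D$.

**Theorem 2.** *Let $k\le k_n$ w.h.p. for a deterministic sequence $k_n$, and put $\tau_n=n(\log n)^{d/2}/k_n$. Suppose that either*

*(a) $k_n\le n/(\log n)^5$, with arbitrary designs, or*

*(b) $\tau_n\to\infty$ and the designs are spread.*

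*Then for every $p_0$ the posterior explodes at rate $c\min(n^c,\tau_n)$, for some $c>0$.*

The proof follows the length scale down until the design becomes slightly supercritical. At that scale the design can still represent a nearly constant function. A narrow peak at the worst point then makes the penalty negligible. The prior cost of the short length scale is too small to compensate. *(See Appendix E for the proof.)*

**The role of the variance**

**Proposition 3.** *Fix the kernel and replace the Gamma variable by its mean, so that $\Phi=nM$. Then the posterior is consistent whenever $\eta\to0$ in probability.*

This posterior is the free-form variational one of Hensman et al. (2015). We record its consistency for contrast: the threshold is created by matching the second moment. *(See Appendix D.)*

## 5. EXAMPLES

### 5.1 Number of inducing points

**Corollary 4.** *Fix the kernel.*

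*(a) For a Matérn kernel with $\nu>2$, the condition $b_n\to0$ in Theorem 1(a) holds automatically. There are constants $c,C>0$ such that some designs with $k\le Cn^{d/(2\nu)}$ are consistent, while all designs with $k\le cn^{d/(2\nu)}$ explode.*

*(b) For the squared exponential kernel, put*
$$k_n^*=\frac1{d!}\Big(\frac{\log n}{\log\log n}\Big)^d.$$
*For every $\epsilon>0$, some designs with $k\le(1+\epsilon)k_n^*$ are consistent, while all designs with $k\le(1-\epsilon)k_n^*$ explode.*

*(See Appendix F for the proof.)*

### 5.2 Greedy selection

Algorithm 1 of Kom Samo and Roberts draws $N$ hyper-parameter vectors. It adds inducing points until the relative gain in utility is at most a fixed $\alpha$.

The utility is bounded above by the total variance $w_\infty$. Averaging over the position of the first point shows that the first utility is at least $c\,w_\infty\min(1,l_1,\dots,l_N)^d$. Every later iteration except the last multiplies the utility by more than $1/(1-\alpha)$. Hence $k$ is bounded in probability. By Theorem 2(a), the model as specified overestimates the total intensity by a factor of at least $\exp(n^c)$, for some $c>0$.

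The utility is perfect when $\mathcal D'=\mathcal D$, and the FITC-like assumption on the data points is then vacuous. Theorem 2(b) still gives explosion, at rate $c(\log n)^{d/2}$.

### 5.3 A single hole

Take a Matérn kernel and a very fine grid, and delete the grid points in one ball of radius $\delta=(A/n)^{1/(2\nu)}$. The bounds in Appendix F give $\rho_n\ge cA$. They also show that the trace $\sum_i\gamma(s_i,s_i)$ has expectation at most $CA\delta^d+o(1)$, which tends to zero. For large $A$, the posterior explodes at rate $cn$ even though the trace vanishes.

## 6. DISCUSSION

**Comparison with variational methods**

Section 5.3 shows that the trace criterion, which governs variational methods, does not govern this model. Its safety depends on the maximum conditional variance. For Matérn kernels, mere consistency needs order $n^{d/(2\nu)}$ inducing points, polynomially more than the $n^{d/(2\nu+d)}$ that gives optimal rates in variational regression. For a fixed squared exponential kernel, polylogarithmically many points suffice, but Theorem 2 shows that a length-scale prior destroys this advantage.

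**Scope of the results**

The theorems concern the posterior (1) with its integrals evaluated exactly. They do not address a fixed quadrature rule or a finite MCMC run, which may remain near a local mode. We have not rerun the original experiments. We leave open the critical case $\rho_n\to1$, rougher kernels, and, under a random length scale, the designs not covered by Theorem 2.

## 7. SUMMARY

For a fixed kernel, the Gamma-matched posterior changes behaviour when the largest conditional variance crosses $1/n$. Below this level, one further scalar decides consistency. Above it, the inferred intensity diverges. With a random length scale, the posterior diverges for every design of size up to $n/(\log n)^5$, and for spread designs even somewhat beyond size $n$.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$, the data or the design. All estimates are uniform over designs, so dependence of the design on the data is harmless. We write $x^*$ for a maximiser of $\gamma(x,x)$.

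We use three elementary facts. First,
$$\|h-Qh\|_\infty\le\sqrt\eta\,\|(I-Q)h\|.\tag{2}$$
Second, $\|(I-Q)h\|\to0$ as $\eta\to0$, uniformly over designs and over bounded subsets of a finite-dimensional subspace. This holds because $\|R_x\|\le\sqrt\eta$ and the $K_x$ span a dense subspace. Third, all powers of $\gamma$ are positive semi-definite, so
$$v\ \ge\ \Big\|\int R_x\,p_g(x)\,dx\Big\|^2+\frac12\iint\gamma^2\,p_g\otimes p_g.\tag{3}$$

### A. Large evidence implies explosion

Put $\Delta=\big\|\sum_iK_{s_i}-n\int K_xp_0(x)dx\big\|$. For $h\in H$ and real $a$,
$$n|(P_n-P_0)h|\le\Delta\|h\|,\qquad\int e^{an(P_n-P_0)g}\,d\mathbb P\le e^{a^2\Delta^2/2}.\tag{4}$$

**Lemma 1.** *We have $\Delta^2=O_P(n)$. For the squared exponential kernel this holds uniformly over $l>0$ and bounded $\sigma$.*

*Proof.* The first claim follows from $\mathrm E\Delta^2\le n\sigma^2$.

For the second, take $\sigma=1$ and let $\bar K$ be the kernel centred in both variables under $p_0$. Then $\Delta^2\le4n+U_l$, where $U_l=\sum_{i\ne j}\bar K(s_i,s_j)$. Almost surely $U_l\to0$ as $l\to0$. The derivative $\partial_lU_l$ is a degenerate U-statistic, so
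$$\mathrm E(\partial_lU_l)^2\le2n^2\iint(\partial_lK)^2\,p_0\otimes p_0\le Cn^2\min(l^{d-2},l^{-6}).$$
Taking square roots and integrating over $l$ gives $\mathrm E\sup_l|U_l|\le Cn$. ∎

**Lemma 2.** *In the setting of either theorem, if $t_n\to\infty$ and $\log\mathcal Z\ge2nt_n$ w.h.p., then the posterior explodes at rate $t_n$.*

*Proof.* We have $L\le\exp(nP_ng+Cn)$. So the set $\{P_ng<t_n\}$ contributes at most $e^{nt_n+Cn}$ to $\mathcal Z$.

Jensen's inequality gives
$$\log M\ge P_0g-P_0\log p_0.\tag{5}$$
On $\{\log M<t_n\}$ we therefore have $L\le\exp\big(nt_n+Cn+n(P_n-P_0)g\big)$. By (4) and Lemma 1, this set contributes at most $e^{nt_n+O_P(n)}$. Both contributions are negligible. ∎

**Lemma 3.** *For given hyper-parameters, $w\in V$ and $r>0$,*
$$\log\int L\,d\mathbb P\ \ge\ nP_nw-\tfrac12\|w\|^2-\sup_{\|g-w\|_\infty\le r}\Phi+\log\mathbb P(\|f\|_\infty\le r).$$

*Proof.* Use $L\ge e^{nP_ng-\Phi}$ and substitute $g=w+g'$. This introduces the density factor $\exp(-\langle w,g'\rangle-\|w\|^2/2)$. Restrict to the symmetric set $\|g'\|_\infty\le r$. The exponent $nP_ng'-\langle w,g'\rangle$ is odd in $g'$, so Jensen's inequality removes it.

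Finally, $f$ is the sum of $g$ and an independent centred process. Anderson's (1955) inequality therefore gives $\mathbb P(g\in\mathcal F)\ge\mathbb P(f\in\mathcal F)$ for every closed symmetric convex set $\mathcal F$. ∎

### B. A peak makes the Gamma law diffuse

Let $\Lambda$ be the Lipschitz constant of the map $x\mapsto R_x\in H$.

**Lemma 4.** *Let $\phi$ be $N$-Lipschitz, with $N\ge1$, and suppose that $\phi(x)\le\phi(x^*)-T$ whenever $|x-x^*|\ge r$. If $\|g-\phi\|_\infty\le W$, then*
$$\sqrt v\ \ge\ \sqrt\eta\,\big(1-CN^de^{2W-T}\big)-\Lambda r.$$

*Proof.* We have $\int e^{\phi-\phi(x^*)}\ge cN^{-d}$. Hence $p_g$ gives mass at most $CN^de^{2W-T}$ to $\{|x-x^*|\ge r\}$. On that set $\|R_x-R_{x^*}\|\le2\sqrt\eta$, and elsewhere $\|R_x-R_{x^*}\|\le\Lambda r$. Now use (3) and $\|R_{x^*}\|=\sqrt\eta$. ∎

**Lemma 5.** *(i) For a fixed kernel and $\eta\le1$, we have $\Lambda\le C\eta^{1/4}$.*

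*(ii) For the squared exponential kernel with $\sigma=1$, $l\le1$ and $\eta\le1/2$, we have $\Lambda\le Cl^{-1}\sqrt\eta\,\log^2(1/\eta)$.*

*Proof.* It suffices to bound each partial derivative of each unit vector $h\in V^\perp$. By (2), $|h|\le\sqrt\eta$.

Take an axis-parallel segment in $\mathcal S$ of length $a\le1$ containing $x$. Apply Markov's polynomial inequality to the Taylor polynomial of $h$ at $x$ of degree $m-1$. This gives
$$|\partial h(x)|\le\frac{2m^2}a\Big(\sqrt\eta+\frac{a^m\|\partial^mh\|_\infty}{m!}\Big).$$
For (i), take $m=2$ and $a=\eta^{1/4}$. For (ii), use
$$\|\partial^mh\|_\infty^2\le l^{-2m}(2m-1)!!\le l^{-2m}2^mm!,$$
and take $a=l/2$ and $m=1+\lceil\log_2(1/\eta)\rceil$. ∎

The next lemma handles designs that are too coarse for Lemma 5 to help.

**Lemma 6.** *Fix $\eta_0>0$. W.h.p., the following hold for every design with $\eta\ge\eta_0$.*

*(i) For a fixed kernel, $\log\int L\,d\mathbb P\ge cn\log n$.*

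*(ii) For the squared exponential kernel, $\log\int L\,d\mathbb P\ge n^{1+c}$, uniformly over $(\sigma,l)$ in a compact subset of $(0,\infty)^2$.*

*Proof.* Apply Lemma 3 with $r=1$ and $w=tK_z$, where $z\in\mathcal D'$. Since $K\ge0$, we have $P_0K_z\ge c$, and so $P_nw\ge ct$ w.h.p. by (4). Also $\|w\|^2\le Ct^2$, $\log M\le C(t+1)$ and $\Lambda\le C$. It remains to bound $v$ from below.

(i) Since $\gamma$ is uniformly Lipschitz, $\iint\gamma^2\ge c$. Also $p_g\ge ce^{-\sigma^2t}$, so (3) gives $v\ge ce^{-2\sigma^2t}$. With $t=(\log n)/(4\sigma^2)$ we obtain $\Phi\le C\sqrt n\log n$, which proves (i).

(ii) The function $F(\zeta)=\gamma(z+\zeta(x^*-z),x^*)$ extends to an entire function, and $F(1)\ge\eta_0$. It is bounded by $C$ on $|\zeta|\le2$, because $|h(x+iy)|\le\sigma\|h\|e^{|y|^2/l^2}$ for $h\in H$. So for a fixed degree $m\ge1$, its Taylor polynomial $F_m$ at zero satisfies $F_m(1)\ge\eta_0/2$.

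Lagrange interpolation on $[0,1/t]$ shows that $\max_{[0,1/t]}|F_m|\ge ct^{-m}$. On this interval $|F-F_m|\le Ct^{-m-1}$. Hence, for large $t$, some $x\in\mathcal S$ with $|x-z|\le C/t$ has $\|R_x\|\ge ct^{-m}$.

For pairs of points within distance $ct^{-m}$ of $x$, we then have $\gamma\ge ct^{-2m}$. At those points $p_g\ge c$, since $g$ is within $C$ of its maximum. By (3), $v\ge ct^{-4m-2md}$. Taking $t$ to be a small power of $n$ makes $\Phi\le n$ and $\|w\|^2\le n$, which proves (ii). ∎

### C. Proof of explosion above the threshold

We prove Theorem 1(b). By Lemmas 2 and 6(i), it suffices to find $\eta_0>0$ such that
$$\rho/n\le\eta\le\eta_0\quad\Longrightarrow\quad\log\mathcal Z\ge cn^2.$$
Choose $\epsilon\in(0,1/4)$ such that
$$\frac{1+2\epsilon}{\rho(1-\epsilon)^2}\le1-4\epsilon.$$

We first build a nearly constant function with a peak at $x^*$. Choose $e_0,e_1,\dots,e_d\in H$ that approximate $1-\epsilon|x|^2/(4d)$ and the $d$ coordinate functions in $C^2$. If the approximations are close enough, then for every $x^*$ we can choose $h=e_0+\sum_{j\ge1}a_je_j$ with $\nabla h(x^*)=0$. This function satisfies
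$$\|h-1\|_\infty\le\epsilon,\qquad h(x)\le h(x^*)-c|x-x^*|^2,\qquad\|h\|\le C_0.$$
These functions lie in one finite-dimensional space. So $\delta=\|(I-Q)h\|$ is uniformly small when $\eta_0$ is small.

Put $t=\epsilon/C_0^2$ and $w=tnQh$, and let $\|g-w\|_\infty\le1$. We apply Lemma 4 with $\phi=tnh$. By Lemma 5(i), we can take $r=c_1\eta^{1/4}$ with $\Lambda r\le\epsilon\sqrt\eta/2$. The remaining parameters are
$$N\le Cn,\qquad T=c_2n\sqrt\eta,\qquad W=1+tn\delta\sqrt\eta.$$
Choose $\eta_0$ so that $2t\delta\le c_2/2$ and $\delta\sqrt\eta\le\epsilon$. Since $\eta\ge1/n$, we get $T-2W\ge c_2\sqrt n/2-2$. Lemma 4 then gives
$$v\ge(1-\epsilon)^2\eta\ge(1-\epsilon)^2\rho/n.$$
Also $\log M\le tn(1+2\epsilon)+C$, and therefore $\Phi\le(1-4\epsilon)tn^2+Cn$.

On the other hand, $nP_nw\ge(1-2\epsilon)tn^2$ and $\|w\|^2\le\epsilon tn^2$. Lemma 3 gives $\log\mathcal Z\ge\epsilon tn^2$. ∎

### D. Proof of the criterion below the threshold

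We prove Theorem 1(a). Put $u=nv$ and $\bar\rho=(1+\rho)/2$. Since $|e^\gamma-1-\gamma|\le\eta^2$, we have
$$u=n\Big\|\int R_xp_g(x)dx\Big\|^2+O(1/n)\le\bar\rho,\qquad|u-b_n|\le C\|p_g-p_0\|_1+C/n.\tag{6}$$
Define $G(u,M)=1+\log M-u^{-1}\log(1+uM)$, extended by continuity to $u=0$. Then
$$n^{-1}\log L=P_n\log p_0-1+P_n\log(p_g/p_0)+G(u,M).\tag{7}$$
The function $G$ increases with $u$. For $u<1$, it has a unique maximum in $M$, at $M=1/(1-u)$, with value
$$\psi(u)=1+\frac{1-u}u\log(1-u)=\sum_{j\ge1}\frac{u^j}{j(j+1)}.$$
Let $a\in(0,1)$ solve $(1-a)^2=\bar\rho$, and introduce the Rényi divergence
$$D(p)=-\frac1a\log\int p^ap_0^{1-a}\ \ge0.$$

**Step 1: the evidence.** Fix $\epsilon>0$. Choose $h_1,h_2\in H$ uniformly within $\epsilon$ of $\log p_0$ and of $1$ respectively. Put $M_0=1/(1-b_n)$ and $w=Q(h_1+h_2\log M_0)$. The norm of $w$ is bounded.

By (2), $\|g-w\|_\infty\le\epsilon$ implies $\|\log\lambda_g-\log(M_0p_0)\|_\infty\le C\epsilon$. Apply Lemma 3 and (6). Since $\epsilon$ is arbitrary,
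$$n^{-1}\log\mathcal Z\ge P_n\log p_0-1+\psi(b_n)-o(1).\tag{8}$$

**Step 2: a uniform bound on the fit.** Let $H_1$ and $\mathbb B$ be the closed unit balls of $H$ and $C(\mathcal S)$. The uniform $\epsilon$-entropy of $rH_1$ is $o(r^2)$ as $r\to\infty$. We recall the argument of Kuelbs and Li (1993).

Take $\epsilon$-separated points of $rH_1$ and multiply them by $2\delta/\epsilon$. The open balls of radius $\delta$ around the resulting points are disjoint. Each has probability at least $e^{-2\delta^2r^2/\epsilon^2}\mathbb P(\|f\|_\infty<\delta)$ under the law of $f$. So the entropy is at most $2\delta^2r^2/\epsilon^2+C_\delta$ for every $\delta>0$.

We can therefore choose $r_n$ with $r_n^2/n\to\infty$ such that $\mathcal F=r_nH_1+\epsilon\mathbb B$ has a deterministic $2\epsilon$-net $\{f_j\}$ of size $e^{o(n)}$. The inequalities of Borell (1975) and Anderson give $\mathbb P(g\notin\mathcal F)\le e^{-r_n^2/4}$.

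Since $u\le1$, we have $\Phi\ge n\log M$. By (4), (5) and the Cauchy–Schwarz inequality,
$$\int_{\mathcal F^c}L\,d\mathbb P\le\exp\big(Cn+\Delta^2-r_n^2/8\big).$$
By (8) and Lemma 1, this is negligible compared with $\mathcal Z$.

Let $q_j$ be the density proportional to $e^{f_j}$. Then $\mathrm E\prod_i(q_j/p_0)^a(s_i)=e^{-naD(q_j)}$. Markov's inequality and a union bound show that, w.h.p., $P_n\log(q_j/p_0)\le-D(q_j)+\epsilon$ for all $j$. Both sides are 1-Lipschitz in $\log q_j$ for the uniform norm. Hence, w.h.p.,
$$P_n\log(p_g/p_0)\le-D(p_g)+10\epsilon\qquad\text{for all }g\in\mathcal F.$$
Combining this with (7) and (8), for every $\epsilon>0$ the posterior mass of
$$\mathcal A_\epsilon=\{G(u,M)-D(p_g)\ge\psi(b_n)-\epsilon\}$$
tends to one in probability.

**Step 3: boundedness and necessity.** On $\mathcal A_1$ we have $G(\bar\rho,M)\ge-1$. This confines $M$ to a compact subset of $(0,\infty)$.

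Suppose that $b_n\ge b>0$. Then $\psi(b_n)-G(b_n,1)\ge c$, because the maximiser $1/(1-b_n)$ is bounded away from 1. By (6), a small fixed $L^1$ ball around $p_0$ contains no $\lambda_g$ with $g\in\mathcal A_\epsilon$, provided $\epsilon$ is small. So the posterior is inconsistent unless $b_n\to0$ in probability.

**Step 4: sufficiency.** Let $|\chi|\le1$ and $P_0\chi=0$, and put $y=\int\chi p$ for a density $p$. Hölder's inequality with the weights $(1\pm\chi)/2$ gives
$$\int p^ap_0^{1-a}\le\tfrac12\big((1+y)^a+(1-y)^a\big).$$
Using $-\log x\ge1-x$ and the binomial series,
$$D(p)\ \ge\ \sum_{j\ge1}\frac{y^{2j}}{2j}\prod_{i=1}^{2j-1}\Big(1-\frac ai\Big)\ \ge\ \sum_{j\ge1}\frac{(\bar\rho y^2)^j}{2j}\ \ge\ \psi(\bar\rho y^2).\tag{9}$$

Let $e$ be a unit vector in the direction of $\int R_xp_g(x)dx$, and put $\chi_0(x)=\sqrt n\langle e,R_x\rangle$. Then $|\chi_0|\le\sqrt\rho$ and $|P_0\chi_0|\le\sqrt{b_n}$. Apply (9) with $p=p_g$ and
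$$\chi=\frac{\chi_0-P_0\chi_0}{\sqrt\rho+\sqrt{b_n}}.$$
If $b_n\to0$, then (6) gives $u\le\rho y^2+o_P(1)$, uniformly in $g$. Since $\psi$ is convex and $\psi(0)=0$,
$$\psi(u)\le(\rho/\bar\rho)\,D(p_g)+o_P(1).$$
On $\mathcal A_\epsilon$ we also have $D(p_g)\le\psi(u)+\epsilon$. As $\rho/\bar\rho<1$, both $D(p_g)$ and $u$ are $O(\epsilon)$ w.h.p.

It follows that $G(0,M)\ge-O(\epsilon)$, so $M$ is close to 1. Finally, apply (9) with $\chi$ the centred indicator of $\{p_g>p_0\}$. This gives $\|p_g-p_0\|_1^2\le CD(p_g)$, and consistency follows. ∎

**Proof of Proposition 3.** Here (7) holds with $u=0$. Steps 1 and 2 apply with $u$ and $b_n$ replaced by zero, and they then need only $\eta\to0$. Since $G(0,M)\le0$, on $\mathcal A_\epsilon$ we have $D(p_g)\le\epsilon$ and $G(0,M)\ge-\epsilon$. We conclude as in Step 4. ∎

### E. Proof of explosion under a random length scale

For a given design, let $\eta_l$ be the value of $\eta$ at $\sigma=1$ and length scale $l$. It is continuous in $l$, and in general $\eta=\sigma^2\eta_l$.

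Part (i) of the next lemma is a standard eigenvalue argument (see Wendland, 2005, Chapter 12). The recurrence in part (ii) is the idea behind the power sum method of Turán (1984).

**Lemma 7.** *With constants depending only on $d$:*

*(i) $\eta_l\ge c\exp(-Cl^2k^{2/d})$.*

*(ii) The function $l^{-d}\eta_l$ is non-increasing. Moreover, $c\eta_l\le\eta_{l'}\le C\eta_l$ for all $l'\in[(1-ck^{-4})l,\,l]$.*

*Proof.* (i) Take a grid of $J^d$ points with spacing $1/J$, where $J=\lceil(2k)^{1/d}\rceil$, and put $a=lJ$. The Gram matrix is a Kronecker power of a Toeplitz matrix with symbol
$$\sum_{j\in\mathbb Z}e^{-j^2/2a^2}e^{ij\omega}=\sqrt{2\pi}\,a\sum_{j\in\mathbb Z}e^{-a^2(\omega+2\pi j)^2/2}.$$
This is at least $\frac12e^{-\pi^2a^2/2}$: use the left side for $a\le1/2$ and the right side otherwise. So all eigenvalues of the Gram matrix are at least $2^{-d}e^{-d\pi^2a^2/2}$.

The residual matrix is positive semi-definite and differs from the Gram matrix by rank at most $k$. At least half of its eigenvalues therefore obey the same bound. Taking the trace proves (i).

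(ii) For a signed measure $\mu$ on at most $k+1$ points, put $\mathcal E(l)=\iint e^{-|x-y|^2/2l^2}d\mu\,d\mu$. Then
$$F(\xi)=\xi^{-d/2}\mathcal E(\sqrt\xi)=(2\pi)^{-d/2}\int|\hat\mu(\omega)|^2e^{-\xi|\omega|^2/2}\,d\omega$$
is non-increasing and log-convex in $\xi$.

Put $q=(k+1)^2$ and $E_j=\mathcal E(l\sqrt{q/j})$. The sequence $E_j$ is a linear combination of at most $q$ geometric sequences with ratios in $(0,1]$. It therefore satisfies a monic linear recurrence of order $q$ whose coefficients have absolute sum at most $2^q$. Using also the monotonicity of $F$,
$$E_{q+1}\le2^q\max_{1\le j\le q}E_j\le2^qq^{d/2}\mathcal E(l).$$
Hence $F\big(l^2(1-\tfrac1{q+1})\big)\le C^qF(l^2)$. By log-convexity,
$$F\big(l^2(1-\tfrac1{q(q+1)})\big)\le CF(l^2).$$
Both claims of (ii) thus hold for $\mathcal E$. They pass to $\eta_l$, which is the supremum over $x$ of the infimum of $\mathcal E(l)$ over the measures $\mu=\delta_x-\sum_{z\in\mathcal D'}c_z\delta_z$. ∎

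**Proof of Theorem 2.** We may assume $l_0\le1$. Restrict $\sigma$ to a compact subinterval of $(0,\infty)$ with positive prior mass. Let $\eta_0>0$ be a small constant, fixed in Step 3. We bound $\mathcal Z$ from below and apply Lemma 2.

If $\eta_{l_0}>\eta_0$, then $\eta_l\ge2^{-d}\eta_0$ on $[l_0/2,l_0]$ by Lemma 7(ii). Lemma 6(ii) then gives $\log\mathcal Z\ge n^{1+c}$, which suffices. From now on, assume that $\eta_{l_0}\le\eta_0$.

**Step 1: the length scale.** Put $\eta_*=(\log n)^5/n$. If $\eta_{l_0}\ge\eta_*$, set $l_*=l_0$. Otherwise, Lemma 7(i) and continuity provide $l_*<l_0$ with
$$\eta_{l_*}=\eta_*,\qquad l_*^d\ge c(\log n)^{d/2}/k.$$
Let $\mathcal I=[(1-ck^{-4})l_*,\,l_*]$ be the interval of Lemma 7(ii). For $l\in\mathcal I$,
$$c\eta_*\le\eta_l\le C\eta_0,\qquad nl^d\ge c\min(n,\tau_n)\to\infty.\tag{10}$$
When $l_*<l_0$, we also have $\eta_l\le C\eta_*$. Since $l^{-d}=o(n)$ and $k\le n^2$, the prior mass of $\mathcal I$ is $e^{-o(n)}$. Now fix $l\in\mathcal I$.

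**Step 2: a base function.** We construct $h\in V$ with
$$\|h\|_\infty\le C,\qquad\|h\|^2\le Cl^{-d},\qquad P_0h\ge c.\tag{11}$$

- If $l_*=l_0$, take $h=K_z$ for any $z\in\mathcal D'$.
- If $l_*<l_0$ and (a) holds, let $h_0=l^{-d}\int_{\mathcal S}K_y\,dy$ and $h=Qh_0$. We have $c\le h_0\le C$ and $\|h_0\|^2\le Cl^{-d}$. Moreover,
$$|h_0(x)-h(x)|=l^{-d}\Big|\int\gamma(x,y)\,dy\Big|\le l^{-d}\eta\le C(\log n)^{-d/2}.$$
- If $l_*<l_0$ and (b) holds, let $Z$ be a maximal $l$-separated subset of $\mathcal D'$, and put $h=\sum_{z\in Z}K_z$. Since $l\ge k^{-1/d}$, the balls of radius $2l$ around $Z$ cover a volume bounded away from zero. Hence $cl^{-d}\le|Z|\le Cl^{-d}$. Separation gives $0\le h\le C$, and so $\|h\|^2=\sum_{z\in Z}h(z)\le Cl^{-d}$. Also $P_0h\ge c|Z|l^d\ge c$.

By (4), (10) and Lemma 1, (11) implies that $P_nh\ge c$ w.h.p., uniformly in the hyper-parameters under consideration.

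**Step 3: the peak.** For a small constant $\epsilon$ and a large constant $A$, put
$$t=\epsilon\min(\sqrt n,\tau_n),\qquad t'=t+\log n,\qquad m=\log(1/\eta_l),\qquad B=Am^4t'.$$
By (10), $m\le C\log n$. Define $w=th+BQK_{x^*}$, and let $\|g-w\|_\infty\le\log n$.

We apply Lemma 4 with $\phi=BK_{x^*}$. By Lemma 5(ii), we can take $r=c_1l/m^2\le l$ with $\Lambda r\le\sqrt\eta/4$. Since $|K_{x^*}-QK_{x^*}|=|\gamma(\cdot,x^*)|\le\eta$, we may take
$$N=n^2,\qquad T=c_2At',\qquad W=C_2t'+Am^4\eta\,t'.$$
Choose $\eta_0$ so small that $m^4\eta\le c_2/4$. Then $T-2W\ge(c_2A/2-2C_2)t'$. For large $A$, Lemma 4 gives $v\ge\eta/4$. Since $\log M\le CB$,
$$\Phi\le CB/\eta\le C(\log n)^4t'/\eta_*=Cn\Big(1+\frac t{\log n}\Big)=o(nt).$$

Next, the peak does not spoil the fit. We have $QK_{x^*}\ge K_{x^*}-\eta$. If $l_*<l_0$, then $K_{x^*}\ge0$ and $B\eta\to0$. If $l_*=l_0$, then $P_nK_{x^*}\ge c\ge\eta$ w.h.p., after decreasing $\eta_0$ if necessary. In both cases, $nP_nw\ge cnt$.

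The prior cost is
$$\|w\|^2\le Ct^2l^{-d}+CB^2\le C\epsilon nt+o(nt).$$
Finally, Dudley's entropy bound gives $\mathrm E\|f\|_\infty\le C\sqrt{\log(2/l)}\le C\sqrt{\log n}$. So $\mathbb P(\|f\|_\infty\le\log n)\ge1/2$.

For small $\epsilon$, Lemma 3 now gives $\log\int L\,d\mathbb P\ge cnt$. Integrating over $l\in\mathcal I$ and over $\sigma$ yields $\log\mathcal Z\ge cnt-o(n)$, and Lemma 2 completes the proof. ∎

### F. Proof of the bounds on the number of inducing points

Note that $\sqrt\eta$ and $\sqrt{b_n/n}$ are the suprema of $\|h\|_\infty$ and $|P_0h|$ over unit vectors $h\in H$ that vanish on $\mathcal D'$.

**Matérn kernels.** Here $H$ is the Sobolev space of order $\nu+d/2$. Let $\delta=\max_x\operatorname{dist}(x,\mathcal D')$. For small $\delta$, Narcowich et al. (2005) show that every $h\in H$ vanishing on $\mathcal D'$ satisfies
$$\|h\|_\infty\le C\delta^\nu\|h\|,\qquad\|h\|_{L^2}\le C\delta^{\nu+d/2}\|h\|.$$
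Conversely, a smooth bump of height 1 in an empty ball of radius $\delta$ has norm at most $C\delta^{-\nu}$. Hence
$$c\delta^{2\nu}\le\eta\le C\delta^{2\nu},\qquad b_n\le C\rho_n\delta^d.$$
Bounded $\rho_n$ thus forces $b_n\to0$. Every design has $\delta\ge ck^{-1/d}$, and grids attain this order. Corollary 4(a) follows from Theorem 1.

**Squared exponential kernel.** By Steinwart et al. (2006), $H$ consists of the functions
$$h=e^{-|x|^2/2l^2}\sum_\alpha a_\alpha x^\alpha\qquad\text{with}\qquad\|h\|^2=\sigma^{-2}\sum_\alpha a_\alpha^2\,\alpha!\,l^{2|\alpha|}<\infty.$$

If $k<\binom{m+d}d$, some non-zero polynomial of degree at most $m$ vanishes on $\mathcal D'$. Normalise its maximum modulus on $\mathcal S$ to 1. Its coefficients are then at most $C^m$. Multiplying it by the Gaussian factor shows that $\eta\ge C^{-m}/m!$.

Conversely, take the $k=\binom{m+d}d$ Fekete points for degree $m$, whose Lagrange polynomials are bounded by 1 on $\mathcal S$. Let $h$ be a unit vector vanishing at these points. By the Cauchy–Schwarz inequality, the part of its series with degree above $m$ is at most $(C^m/m!)^{1/2}$ on $\mathcal S$. The remaining polynomial obeys the same bound at the nodes, and so is at most $k$ times that bound on $\mathcal S$. Hence $\eta\le C^m/m!$.

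Take $m\sim\beta\log n/\log\log n$, so that $C^{\pm m}/m!=n^{-\beta+o(1)}$ and $\binom{m+d}d\sim\beta^dk_n^*$. For $\beta>1$, the Fekete designs have $b_n\le\rho_n\to0$. For $\beta<1$, all smaller designs have $\rho_n\to\infty$. Corollary 4(b) follows from Theorem 1. ∎
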